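\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qu}{\mathsf{Q}}
\newcommand{\FD}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sm}{\setminus}
\newcommand{\ins}{\subseteq}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\hasse}[4]{\begin{tikzpicture}[baseline=(current bounding box.center)]
\node (a) at (0,0) {$#1$}; \node (b) at (.8,0) {$#2$}; \node (c) at (1.6,0) {$#3$};
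\node (t) at (.8,1) {$#4$};
\draw[->] (a)--(t); \draw[->] (b)--(t); \draw[->] (c)--(t);
\end{tikzpicture}}

\title{The query complexity of Shapley values\\ on partition, geometric and free distributive lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shapley values are usable in practice because, on a Boolean algebra, they can be estimated from polynomially many evaluations of the game. Forr\'e and Jansma extended them to arbitrary hierarchies. They expected efficient approximation methods to follow, and named partition lattices and free distributive lattices as examples of large hierarchies. We prove that no such black-box method exists for either family. On the partition lattice, estimating their value requires reading a $1-o(1)$ fraction of the game. On the free distributive lattice with $n$ generators it requires $2^{2^{\Theta(n)}}$ queries, although there are only $n$ players.

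We then ask whether a different definition could do better, keeping only the efficiency and null player axioms. On partitions of $n$ points, the best such rule needs $2^{\Theta(n)}$ queries, and we construct a linear symmetric rule that achieves this. Among geometric lattices, some rule has quasi-polynomial query complexity if and only if the indecomposable factors have polylogarithmic rank.
\end{abstract}

\section{Introduction}

M\"obius inversion splits a quantity measured on a hierarchy into synergies, and a Shapley value hands these synergies to the atomic parts. Forr\'e and Jansma \cite{FJ25} showed that three axioms determine such a value on every directed acyclic multigraph. For a finite lattice $L$, their graph is the Hasse diagram of $V=L\sm\{\bot\}$, whose \emph{roots} are the atoms of $L$. A game $v:V\to\R$ has synergies $w$ defined by $v(x)=\sum_{y\le x}w(y)$, and
\begin{equation}\label{eq:sh}
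\Sh_r(v)=\sum_{y\in V}s(r|y)\,w(y),\qquad s(r|y)=\frac{\pi(r,y)}{\pi(y)}.
\end{equation}
Here $\pi(r,y)$ counts directed paths from the root $r$ to $y$, and $\pi(y)=\sum_r\pi(r,y)$.

This sum is usually far too long to evaluate. On a Boolean algebra one samples instead \cite{CGT09}. The conclusion of \cite{FJ25} anticipates efficient approximations on other large hierarchies, and mentions two. The partition lattice $\Pi_n$ underlies cumulants and games on coalition structures. The free distributive lattice $\FD_n$ underlies partial information decomposition \cite{WB10}. We settle the question for both, for algorithms that access the game by evaluating it.

\begin{figure}[t]
\centering
$V=$\hasse{12}{13}{23}{123}\quad
$\zeta_{123}=$\hasse{0}{0}{0}{1}\quad
$\zeta_{13}=$\hasse{0}{1}{0}{1}\quad
$\zeta_{23}=$\hasse{0}{0}{1}{1}
\caption{The partitions of three points, without the bottom element, and three games. The last two each differ from the first in one entry, and the root $12$ is null in both.}
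\label{fig:tour}
\end{figure}

\paragraph{Guided tour via Figure~\ref{fig:tour}}
In the game $\zeta_{123}$, some root, say $12$, must receive at least $\frac13$. Changing the entry at $13$ or at $23$ removes all synergy above $12$, and its share must drop to zero. An algorithm therefore has to inspect both entries. A Boolean algebra has only one such entry for each player, whereas $\Pi_n$ has $2^{n-2}$. This obstacle affects every way of sharing synergies.

A second obstacle is specific to \eqref{eq:sh}. In the figure,
\[
\Sh_{12}(v)=\tfrac13v(123)+\tfrac23v(12)-\tfrac13v(13)-\tfrac13v(23).
\]
On a Boolean algebra, the absolute values of such coefficients sum to at most $2$, which is why sampling works. On $\Pi_n$ and $\FD_n$ we will find that their total is enormous and is spread over very many entries.

Write $\Qu_\varepsilon(\phi)$ for the number of evaluations that a randomized algorithm needs to estimate the vector $\phi(v)$ with $\ell_1$-error $\varepsilon$, for games with values in $[0,1]$.

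\begin{theorem}[Main theorem: Shapley values cannot be estimated efficiently]\label{thm:main}
As $n\to\infty$:
\begin{enumerate}
\item On the partition lattice, $\Qu_1(\Sh)=(1-o(1))\,|\Pi_n|$.
\item On the free distributive lattice, $\Qu_1(\Sh)=2^{2^{\Theta(n)}}$.
\end{enumerate}
If the game is promised to be monotone and $\{0,1\}$-valued, the second statement still holds, and the first problem still needs $|\Pi_n|/(4n)$ queries.
\end{theorem}

One might respond by changing the definition. Call any map that satisfies efficiency and the null root axiom an \emph{attribution rule}. It need not be linear, symmetric or continuous. Let $\Qu^*_\varepsilon(L)$ be the minimum of $\Qu_\varepsilon(\phi)$ over all attribution rules on $L$.

\begin{theorem}[The best rule on partition lattices]\label{thm:part}
For $n\ge2$,
\[
2^n/18\;\le\;\Qu^*_{1/10}(\Pi_n)\;\le\;\Qu^*_0(\Pi_n)\;\le\;(3+2\sqrt2)^n.
\]
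The lower bound holds already for unanimity games. The upper bound is achieved by a linear rule that commutes with relabelling the $n$ points.
\end{theorem}

Since $|\Pi_n|=n^{(1-o(1))n}$, this rule reads only $|\Pi_n|^{o(1)}$ entries. Boolean algebras and partition lattices are both geometric, and the next result identifies what separates them within that class.

\begin{theorem}[Dichotomy for geometric lattices]\label{thm:geo}
Let $L$ be a geometric lattice with $\rho$ atoms, and let $d$ be the largest rank of a directly indecomposable factor of $L$. If $L$ is not Boolean, that is, if $d\ge2$, then
\[
\tfrac1{12}\,2^{\sqrt{d/2}}\;\le\;\Qu^*_{1/(3\rho)}(L)\;\le\;\Qu^*_0(L)\;\le\;\rho^d.
\]
Hence a family of geometric lattices has attribution rules that can be estimated to error $1/(3\rho)$ with quasi-polynomially many queries in $\rho$ if and only if $d\le(\log\rho)^{O(1)}$.
\end{theorem}

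\paragraph{Conceptual framing}
Shapley's value has two descriptions: it shares each synergy among its participants, and it averages marginal contributions. The first supplies its interpretation and the second its sampling algorithm. By Theorem~\ref{thm:geo}, once a geometric lattice has a large indecomposable factor, no rule keeps both the interpretation and a fast estimator.

\paragraph{Contributions}
We answer the estimation question of \cite{FJ25} negatively for both of its named families, determine the order of the best possible exponent on partition lattices, and classify geometric lattices. The most demanding part is Theorem~\ref{thm:main}(2). There the M\"obius function takes only the values $0,\pm1$, and the weights $s$ are ratios of linear extension counts with no known formula. We isolate a doubly exponentially small term in these ratios, and show that it appears so often that its total effect is doubly exponentially large.

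\paragraph{Related work}
Estimators on Boolean algebras include \cite{CGT09,MW25}. Query lower bounds for \emph{exact} computation were given by Uribarri and Matakos for bounded interaction order \cite{UM26}, and by Fried on products of chains \cite{Fri26}. Approximation is easy in both settings. Witter et al.\ \cite{Wit26} use a lattice of closed sets to speed up a Boolean Shapley value. The fast M\"obius transform of \cite{JMR25} accelerates inversion on $\FD_n$.

Games on $\Pi_n$ go back to Gilboa and Lehrer \cite{GL91}. The closest earlier work on sharing them among atoms is by Rossi \cite{Ros18}. He defines one value from synergies and one from maximal chains, and observes that they differ. Chain-based values on general lattices appear in \cite{FGJO16}. We know of no earlier superpolynomial query lower bound for approximating a Shapley value on these lattices.

Our lower bounds use Nisan's block sensitivity argument \cite{Nis91}. We also use Stanley's order polytope \cite{Sta86}, the FKG inequality in the manner of Shepp \cite{She82}, a weak coupling expansion of the kind common in statistical mechanics, and a matroid inequality of Lemos and Oxley \cite{LO01}.

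\paragraph{Outline of the paper}
Section~\ref{sec:rules} fixes the model. Sections~\ref{sec:shpart} and~\ref{sec:fd} prove Theorem~\ref{thm:main}, and Sections~\ref{sec:rulepart} and~\ref{sec:geo} prove Theorems~\ref{thm:part} and~\ref{thm:geo}. Section~\ref{sec:ex} gives examples. The appendices prove the estimate on linear extensions that Section~\ref{sec:fd} needs.

\section{Attribution rules and their query complexity}\label{sec:rules}

We always put $v(\bot)=0$. For $y\in V$, the \emph{unanimity game} is $\zeta_y(x)=\one[y\le x]$, so that $v=\sum_yw(y)\zeta_y$. As in \cite{FJ25}, a root $r$ is \emph{null} for $v$ if $w(y)=0$ for all $y\ge r$. Equivalently, $v$ lies in the span of the $\zeta_y$ with $y\not\ge r$.

\begin{definition}[Attribution rule, query complexity]
An \emph{attribution rule} assigns a real number $\phi_r(v)$ to every game $v$ and root $r$, such that $\sum_r\phi_r(v)=v(\top)$, and $\phi_r(v)=0$ whenever $r$ is null for $v$.

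$\Qu_\varepsilon(\phi)$ is the least $q$ for which some adaptive randomized algorithm reads at most $q$ values of any game $v:V\to[0,1]$ and, with probability at least $\frac23$, outputs a vector within $\ell_1$-distance $\varepsilon$ of $\phi(v)$. The algorithm knows $L$, and its running time is unrestricted.
\end{definition}

The value $\Sh$ is an attribution rule, as are all its real-weighted versions in \cite{FJ25}. By M\"obius inversion,
\begin{equation}\label{eq:coef}
\Sh_r(v)=\sum_{x\in V}c_r(x)v(x),\qquad c_r(x)=\sum_{y\ge x}\mu(x,y)s(r|y),\qquad s(r|y)=\sum_{x\ge y}c_r(x).
\end{equation}
For $Z\ins V$ we write $c_r(Z)=\sum_{x\in Z}c_r(x)$.

\begin{lemma}[Disjoint perturbations, after \cite{Nis91}]\label{lem:block}
Suppose that games $v_1,\dots,v_M$ differ from $v$ on pairwise disjoint sets, and that $\|\phi(v_t)-\phi(v)\|_1>2\varepsilon$ for all $t$. Then estimating $\phi$ to error $\varepsilon$ on these $M+1$ games takes at least $M/3$ queries.
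\end{lemma}
\begin{proof}
With the same random bits, the runs on $v$ and $v_t$ agree until the $t$-th set is queried. No output is correct for both games, so the run on $v$ queries that set with probability at least $\frac13$. Sum over $t$.
\end{proof}

\begin{lemma}[Many small coefficients]\label{lem:cells}
Let $V$ be graded with at most $\ell$ ranks, and let $0<\gamma\le1$. If $M$ disjoint sets $Z\ins V$ satisfy $|c_r(Z)|\ge\gamma$, then estimating $\Sh_r$ to error $1$ on monotone $\{0,1\}$-valued games takes at least $\frac13\lfloor M\gamma/(6\ell^2)\rfloor$ queries.
\end{lemma}
\begin{proof}
Each $Z$ has a subset $Z'$ within a single rank with $|c_r(Z')|\ge\gamma/\ell$. At least $M/(2\ell)$ of these subsets share their rank $l$ and the sign of $c_r(Z')$. Merge them in groups of $\lfloor2\ell/\gamma\rfloor+1\le3\ell/\gamma$, so that each union has $|c_r|>2$. Adding the indicator of one union to $v=\one[\rk>l]$ gives a monotone game. Apply Lemma~\ref{lem:block}.
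\end{proof}

\section{Shapley values on partition lattices}\label{sec:shpart}

We order $\Pi_n$ by refinement and identify its roots with the pairs in $[n]$.

\begin{lemma}[Coefficients on the partition lattice]\label{lem:pcoef}
Let $x$ consist of a block containing the pair $r$ and $K$ further blocks. Let $a_j$ be the average of $1/(n-\sum_{B\in J}|B|)$ over all sets $J$ of $j$ further blocks. Then
\[
c_r(x)=2(-1)^KK!\sum_{j=0}^K\frac{(-1)^j}{j!}\,a_jI_j,\qquad I_j=\int_0^1t^{n-2-j}\prod_{l=1}^{j-1}(1-lt)\,dt .
\]
\end{lemma}
\begin{proof}
The lattice $\Pi_b$ has $b!(b-1)!/2^{b-1}$ maximal chains. Shuffling the chains of the blocks gives $\pi(y)=\rk(y)!\,2^{-\rk(y)}\prod_{B\in y}|B|!$. For $y\ge r$, the number $\pi(r,y)$ is given by the same formula after shrinking the block $B_r\supseteq r$ by one point. Hence $s(r|y)=2/(|B_r|\rk(y))$.

A partition $y\ge x$ is specified by the set $J$ of further blocks that are not merged into $B_r$, together with a partition $z$ of $J$. If $|J|=j$, then
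\[
\mu(x,y)=(-1)^{K-j}(K-j)!\,\mu(\bot,z),\qquad \rk(y)=n-1-j+\rk(z).
\]
Substitute these into \eqref{eq:coef}, write $1/\rk(y)=\int_0^1t^{\rk(y)-1}dt$, and use the characteristic polynomial in the form $\sum_{z}\mu(\bot,z)t^{\rk(z)}=\prod_{l=1}^{j-1}(1-lt)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Call $x$ \emph{typical} if it has between $n/(2\ln n)$ and $2n/\ln n$ blocks, each of size at most $n^{1/3}$. Almost all partitions are typical, because a uniform random partition has $(1+o(1))n/\ln n$ blocks and largest block $O(\log n)$ with probability tending to one \cite{Har67,Sac97}.

Let $x\ge r$ be typical. We have $I_0=1/(n-1)$, $I_1=1/(n-2)$ and $a_0=1/n$. Since $\frac1{n-b}-\frac1n\ge b/n^2$, and the further blocks have average size at least $\frac13\ln n$,
\[
a_1I_1-a_0I_0\ge\frac{\ln n}{3n^3}.
\]
For $j\ge2$, the bound $|1-lt|\le l-1$ for $l\ge2$ gives
\[
|I_j|\le(j-2)!\int_0^1t^{n-2-j}(1-t)\,dt\le2(j-2)!/n^2.
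\]
Moreover $a_j\le2/n$ for $j\le n^{2/3}/2$, and $a_j\le1/(K-j+2)$ for all $j$. Therefore
\[
\sum_{j\ge2}\frac{a_j|I_j|}{j!}\le\frac2{n^2}\Big(\frac2n+O(n^{-4/3}\log n)\Big)=O(n^{-3}).
\]
By Lemma~\ref{lem:pcoef}, $|c_r(x)|\ge K!/n^3>2$ for large $n$.

Fix $\delta>0$, and let the values of $v$ be independent fair bits. Condition on the random choices of an algorithm and on the answers to its at most $(1-\delta)|V|$ queries. At least $\delta|V|/2$ typical partitions remain unread, and some root $r$ lies below $t\ge\delta|V|/n^2$ of them. Erd\H{o}s's Littlewood--Offord inequality \cite{Erd45} says that a sum of $t$ fair bits, with coefficients of absolute value greater than $2$, lies in a given interval of length $2$ with probability $O(t^{-1/2})$. So the algorithm succeeds with probability $o(1)$.

For monotone games, take a rank $l$ containing at least $(1-o(1))|V|/n$ typical partitions. Apply Lemma~\ref{lem:block} to $\one[\rk>l]$, changing its value at one of them at a time.
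\end{proof}

\section{Shapley values on free distributive lattices}\label{sec:fd}

A \emph{complex} is a family of non-empty subsets of $[n]$, its \emph{faces}, that is closed under taking non-empty subsets. The lattice $\FD_n$ consists of all complexes other than the full simplex, ordered by inclusion. Its roots are the $n$ vertices. A directed path from a root to $K$ adds one face at a time. Thus $s(i|K)$ is the probability that the vertex $i$ comes first in a uniform random linear extension of $(K,\ins)$.

We build a complex that contains an exponentially long chain of sites. Each site passes on a weak correlation when all its switches are on, and a much weaker one otherwise. The vertex $i$ reads the result at one end. A heavy ``floor'' forces the faces shared by different sites to come very early, so that they carry almost no correlation.

\begin{definition}[The switched complexes]\label{def:K}
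For a large integer $m$ put
\[
N=2^m-1,\qquad h=100m,\qquad k=16h,\qquad\Lambda=4^h.
\]
Take disjoint vertex sets $\{i\}$, $[m]\times\{0,1\}$, $U$, $W_3$, $W_4$ with $|U|=k$, $|W_3|=100h$ and $|W_4|=10^4h$. Choose $W_1\ins W_2\ins W_3$ of sizes $2h$ and $4h$.

List the graphs $\alpha_0,\dots,\alpha_N$ of all maps $[m]\to\{0,1\}$ so that consecutive maps differ at one point (a Gray code). Put $p_j=\alpha_j\cup U$ for $0\le j\le N$, and
\[
\sigma_0=p_0\cup\{i\},\qquad\sigma_j=p_{j-1}\cup p_j,\qquad u_{j,a}=\sigma_j\sm\{a\}\qquad(j\in[N],\ a\in U).
\]
Call the sets $p_j$ and $u_{j,a}$ \emph{marked}. Let $\mathcal B$ be the family of non-empty subsets of $([m]\times\{0,1\})\cup U\cup W_3$ that contain no marked set.

The elements of $[N]\times U$ are \emph{switches}, and $(j,a)$ belongs to \emph{site} $j$. For a set $A$ of switches, regarded as \emph{off}, let $K_A$ be the complex generated by:
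\begin{enumerate}
\item the \emph{floor} $\tau\cup W_4$, for $\tau\in\mathcal B$;
\item the \emph{hub} $(\sigma_0\sm\{a\})\cup W_3$, for $a\in p_0$;
\item the sets $\sigma_j$ and $p_j\cup W_1$, for $0\le j\le N$;
\item the sets $u_{j,a}\cup W_2$, for $(j,a)\notin A$.
\end{enumerate}
A set $H$ of switches is \emph{balanced} if it contains exactly $h$ switches of every site.
\end{definition}

\begin{remark}[Structure of $K_A$]\label{rem:structure}
The marked sets are distinct and have size $m+k$, and $|\sigma_j|=m+k+1$. For $j\ge1$, the marked subsets of $\sigma_j$ are exactly $p_{j-1}$, $p_j$ and the $u_{j,a}$. The only marked subset of $\sigma_0$ is $p_0$.

The faces containing no marked set form the complex $\mathcal E$ generated by the floor and the hub. It does not depend on $A$. The other faces are the $\sigma_j$, a Boolean interval of $\Lambda$ faces starting at each $p_j$, and a Boolean interval starting at each $u_{j,a}$. The last has $\Lambda^2$ faces if the switch is on and one face if it is off. Except for $\sigma_0$, each of these faces has all its $\mathcal E$-subfaces in $\mathcal B$.
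\end{remark}

\begin{proposition}[The chain signal survives]\label{prop:signal}
There is an absolute constant $\lambda\in(0,1]$ such that, for all large $m$ and every balanced $H$,
\[
\Big|\sum_{A\ins H}(-1)^{|A|}\,|K_A|\,s(i|K_A)\Big|\ge\Big(\frac{\lambda}{2\Lambda}\Big)^N.
\]
\end{proposition}
\begin{proof}
See Appendices~\ref{app:heights} and~\ref{app:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
The upper bound is $|\FD_n|\le2^{2^n}$. For the lower bound take $m=\lfloor n/(2\cdot10^6)\rfloor$, so that Definition~\ref{def:K} uses fewer than $n$ vertices.

For any set $H$ of switches, let $Z_H$ consist of the $K\in\FD_n$ that contain $K_{[N]\times U}$ and satisfy $\{(j,a):u_{j,a}\cup W_2\notin K\}=H$. These sets are disjoint, and $K\supseteq K_A$ holds exactly when $K\in Z_H$ for some $H\ins A$. By \eqref{eq:coef} and inclusion--exclusion,
\[
c_i(Z_H)=\sum_{A\ins H}(-1)^{|H\sm A|}s(i|K_A).
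\]
Since $|K_A|=|K_H|+(\Lambda^2-1)|H\sm A|$ for $A\ins H$, it follows that
\[
\sum_{A\ins H}(-1)^{|H\sm A|}|K_A|\,s(i|K_A)=|K_H|\,c_i(Z_H)-(\Lambda^2-1)\sum_{e\in H}c_i(Z_{H\sm\{e\}}).
\]
The absolute values of the multipliers on the right sum to $|K_\emptyset|\le2^n$. If $H$ is balanced, Proposition~\ref{prop:signal} thus shows that one of the sets on the right has $|c_i|\ge\gamma:=2^{-n}(\lambda/(2\Lambda))^N$.

There are $\binom kh^N\ge16^{hN}=\Lambda^{2N}$ balanced sets, and each $Z_{H'}$ arises from at most $kN+1$ of them. Apply Lemma~\ref{lem:cells} with $\ell=2^n$ and $M\ge\Lambda^{2N}/(kN+1)$. The number of queries is at least $(\lambda\Lambda/2)^N2^{-O(n)}$, which exceeds $2^{2^m}$ for large $n$.
\end{proof}

\section{Attribution rules on partition lattices}\label{sec:rulepart}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:part}]
Let $\phi$ be any rule, and give the pair $r$ the weight $|\phi_r(\zeta_\top)|$. The total weight is at least $1$. A uniform two-colouring of $[n]$ separates half of the weight on average, so it separates at least a quarter with probability at least $\frac13$. Hence at least $2^n/6$ two-block partitions $y$ separate weight at least $\frac14$.

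Every pair separated by $y$ is null for $\zeta_y$, so $\|\phi(\zeta_y)-\phi(\zeta_\top)\|_1\ge\frac14$. The game $\zeta_y$ differs from $\zeta_\top$ only at $y$. Apply Lemma~\ref{lem:block}.
\end{proof}

For the upper bound we write $v(\top)$ as a sum of two kinds of terms. Some can be paid to a pair directly. The others are totals of games on at most half of the points, and are shared recursively.

\begin{definition}[The query set]
For $|X|\le1$, let $\mathcal S(X)$ contain the only partition of $X$. For larger $X$, let $\mathcal S(X)$ contain every partition made of one block $B$, a member of $\mathcal S(D)$, and singletons. Here $B,D\ins X$ are disjoint, possibly empty, and $|D|\le|B|$.
\end{definition}

This family is invariant under permutations of $X$. It contains $\mathcal S(D)$, padded with singletons, for every $D\ins X$. The number $C=3+2\sqrt2$ satisfies $1+2\sqrt C=C$, so by induction
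\[
|\mathcal S(X)|\le\sum_{|D|\le|B|}C^{|D|}\le\sum_{B\cap D=\emptyset}C^{(|B|+|D|)/2}=(1+2\sqrt C)^{|X|}=C^{|X|}.
\]

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:part}]
We construct by induction on $n$ a linear rule that reads only $\mathcal S([n])$. For $n\le1$ there is nothing to share. We write partitions without their singletons and empty blocks, as in $v(B)$ and $v(B|D)$.

\emph{Recursive terms.} For disjoint $B,D$ put $I(B,D)=v(B|D)-v(B)-v(D)$. By symmetry assume $|D|\le|B|$. Then $I(B,D)$ is the top value of the game
\[
v_{B,D}(x)=\big(v(B|x)-v(B)\big)-v(x)
\]
on the partitions $x$ of $D$. If $v=\zeta_y$, each of the two summands is zero or the unanimity game of the restriction of $y$ to $D$. So a pair in $D$ that is null for $v$ is null for $v_{B,D}$. By induction we can share $I(B,D)$ linearly among the pairs in $D$, giving zero to those that are null for $v$, and reading $v$ only on $\mathcal S([n])$.

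\emph{Direct terms.} Let $i<j$ and $U\ins[i-1]$. Let $(B,D)$ range over the ordered splittings of $U\cup\{i,j\}$ into two disjoint, possibly empty, sets. Put $\epsilon(B,D)=1$ if $i$ and $j$ lie on the same side and $\epsilon(B,D)=-1$ otherwise, and define
\[
\Theta_{ijU}(v)=\frac12\sum_{(B,D)}\epsilon(B,D)\,v(B|D).
\]
This vanishes when $\{i,j\}$ is null. Indeed, let $v=\zeta_y$, where $y$ separates $i$ from $j$. Moving the $y$-block of $i$ to the other side is then a sign-reversing involution on the splittings with $y\le B|D$.

\emph{The identity.} Put $\partial_{ij}v(T)=v(T\cup\{i,j\})-v(T\cup\{i\})-v(T\cup\{j\})+v(T)$. Substituting $v(B|D)=v(B)+v(D)+I(B,D)$ gives
\[
\sum_{T\ins U}\partial_{ij}v(T)=\Theta_{ijU}(v)-\frac12\sum_{(B,D)}\epsilon(B,D)I(B,D).
\]
Telescoping first in $i$ and then in $j$ gives $\sum_{i<j}\partial_{ij}v([i-1])=v(\top)$. Inverting the sum over $T$, we obtain
\[
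v(\top)=\sum_{i<j}\ \sum_{U\ins[i-1]}(-1)^{i-1-|U|}\Big(\Theta_{ijU}(v)-\frac12\sum_{(B,D)}\epsilon(B,D)I(B,D)\Big).
\]
Pay each term $\Theta_{ijU}$ to $\{i,j\}$ and share each term $I(B,D)$ recursively, with the coefficients shown. This is a linear attribution rule that reads only $\mathcal S([n])$. Averaging it over all relabellings makes it symmetric without enlarging that set.
\end{proof}

\section{Attribution rules on geometric lattices}\label{sec:geo}

A geometric lattice is the lattice of flats of a simple matroid on its atoms, and its indecomposable factors correspond to the connected components. We use three known facts about a connected matroid $M$ with at least two elements and an element $e$.
\begin{enumerate}
\item[(a)] At least one of $M\sm e$ and $M/e$ is connected (Tutte; see \cite[\S4.3]{Oxl11}).
\item[(b)] If $M/e$ is a direct sum on non-empty sets $X_1,X_2$, then $M$ is the parallel connection at $e$ of the connected matroids $M|(X_t\cup\{e\})$. Parallel connection preserves connectedness and commutes with contracting an element other than $e$ (Brylawski; see \cite[\S7.1]{Oxl11}).
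\item[(c)] If the largest circuit and cocircuit through $e$ have sizes $c$ and $c^*$, then $|E(M)|-1\le(c-1)(c^*-1)$ \cite{LO01}.
\end{enumerate}

\begin{lemma}[A long circuit or many hyperplanes]\label{lem:matroid}
Let $r$ be an element of a connected matroid $M$ of rank $d\ge2$. There is an integer $k\ge\max(2,\sqrt{d/2})$ such that $r$ lies in a circuit of size $k+1$ or is avoided by at least $2^k$ hyperplanes.
\end{lemma}
\begin{proof}
Call an element $e$ of a connected matroid $P$ \emph{critical} if $P/e$ is disconnected and loopless. We first show by induction that, if $P$ has $n\ge3$ elements, at most $(n-3)/2$ of them are critical. Let $e$ be critical, and take $X_1,X_2$ as in (b). As $P/e$ has no loops or coloops, $|X_t|\ge2$. By (b), a critical element of $P$ in $X_t$ is also critical in $P|(X_t\cup\{e\})$. So there are at most $1+(|X_1|-2)/2+(|X_2|-2)/2=(n-3)/2$ critical elements.

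Now delete elements other than $r$ from $M$ for as long as it stays connected. The rank is unchanged, and both alternatives of the lemma lift to the original matroid. So assume that $M\sm e$ is disconnected for all $e\ne r$. Let $S$ be the set of elements other than $r$ that lie in a two-element cocircuit. The first paragraph, applied to the dual of $M$, gives
\[
|S|\ge(|E(M)|+1)/2\ge d/2+1.
\]
By (a), $M$ has a connected minor on $S\cup\{r\}$. Apply (c) to this minor and lift back to $M$. We find a circuit or cocircuit $C$ of $M$ containing $r$ and at least $\sqrt{|S|}>1$ elements of $S$. If $C$ is a circuit, take $k=|C|-1$.

Otherwise take $k=|C\cap S|$. Each $e\in C\cap S$ forms a cocircuit with a partner $e'$. Since $|C|\ge3$, the set $C$ contains no two-element cocircuit. So the partners lie outside $C$, and they are distinct because being in series is transitive. Each transposition $(e\,e')$ is an automorphism of $M$ that fixes $r$. Products of these transpositions send $C$ to $2^k$ distinct cocircuits through $r$. Their complements are the required hyperplanes.
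\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
Let $F$ be a component of rank $d$, and let $\phi$ be any rule. The atoms outside $F$ are null for $\zeta_F$, so $\phi_r(\zeta_F)\ge1/\rho$ for some $r\in F$. Apply Lemma~\ref{lem:matroid} to $F$ and $r$. By Lemma~\ref{lem:block}, it suffices to find $2^{k-2}$ games with values in $\{0,1\}$ that have $r$ as a null root and differ from $\zeta_F$ on disjoint sets.

If $2^k$ hyperplanes $H$ of $F$ avoid $r$, use the games $\zeta_H$. Each differs from $\zeta_F$ exactly on $\{x:x\cap F=H\}$.

Otherwise let $I\cup\{r\}$ be a circuit with $|I|=k$, and extend $I$ to a basis $I\,\dot\cup\,J$ of $F$. For $\emptyset\ne A\ins I$, let $y_A$ be the flat spanned by $A\cup J$. Then $y_I=F$, and $r\notin y_A$ for $A\ne I$. For non-empty $B\ins I$ with $|I\sm B|$ odd, put
\[
v_B=\zeta_F-\sum_{B\ins A\ins I}(-1)^{|I\sm A|}\zeta_{y_A}.
\]
The term $A=I$ cancels $\zeta_F$, so $r$ is null for $v_B$. By inclusion--exclusion, $v_B-\zeta_F$ is the indicator of $\{x:J\ins x,\ x\cap I=B\}$. These sets are disjoint, and $\zeta_F$ vanishes on them. There are at least $2^{k-1}-1\ge2^{k-2}$ choices of $B$.

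For the upper bound, let $L=L_1\times\dots\times L_t$ with indecomposable factors. Define a game on $L_j$ by
\[
v_j(x)=v(\top,\dots,\top,x,\bot,\dots,\bot)-v(\top,\dots,\top,\bot,\bot,\dots,\bot),
\]
and pay $\Sh_r(v_j)$ to the atom $r$ of $L_j$. The totals telescope to $v(\top)$. If $v=\zeta_y$, then $v_j$ is zero or $\zeta_{y_j}$, so null roots receive zero. If $L_j$ has $\rho_j$ atoms, the rule reads at most $\sum_j(|L_j|-1)\le\sum_j\rho_j^d\le\rho^d$ values. This also covers $d=1$.
\end{proof}

\section{Examples and corner cases}\label{sec:ex}

\begin{example}[Networks]
The partitions of a graph into connected parts form a geometric lattice whose roots are the edges. Here $d+1$ is the largest number of vertices in a block of the graph. So a 2-connected subgraph of more than polylogarithmic size rules out quasi-polynomial attribution to the edges.
\end{example}

\begin{example}[Distributive lattices]
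The hardness on $\FD_n$ is caused by the path counts. In any finite distributive lattice, let $x_I$ be the largest element whose atoms all lie in $I$. The classical Shapley value of $I\mapsto v(x_I)$ divides each synergy equally among the atoms below it. It is an attribution rule, and permutation sampling estimates it with polynomially many queries.
\end{example}

\begin{example}[Dropping the null root axiom]
The chain-based values of \cite{FGJO16,Ros18} average increments along a random maximal chain, so they need few queries on $\Pi_n$. They escape Theorem~\ref{thm:part} because they pay null roots. Rossi's synergy-based value is an attribution rule, so the theorem applies to it.
\end{example}

\begin{remark}[Sensitivity to noise]
For any rule on $\Pi_n$, some pair $r$ receives at least $2/n^2$ in $\zeta_\top$. Average $\zeta_y$ over the $2^{n-2}$ two-block partitions that separate $r$. The result is within $2^{2-n}$ of $\zeta_\top$ at every entry, and $r$ is null in it. Every rule therefore amplifies some measurement error by a factor of at least $2^{n-1}/n^2$.
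\end{remark}

\section{Conclusion}

The Shapley value of \cite{FJ25} admits no efficient black-box estimator on partition lattices or on free distributive lattices. On distributive lattices, different weights remove the difficulty. On partition lattices, a different rule lowers the cost from $n^{(1-o(1))n}$ to $2^{\Theta(n)}$, and no rule does better than exponential.

These are worst-case bounds for value queries, and they leave room for methods that use the internal structure of a model. Several gaps also remain. The best base in Theorem~\ref{thm:part} lies between $2$ and $3+2\sqrt2$, and we do not claim that our rule shares synergies with non-negative weights. The constant in our lower bound for $\FD_n$ is very small, and we have not treated games with non-negative synergies there. Finally, we do not know whether the exponent $\sqrt{d/2}$ in Theorem~\ref{thm:geo} can be made linear in $d$.

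\begin{thebibliography}{FGJO16}\small
\bibitem[Bri69]{Bri69} D. Brillinger. The calculation of cumulants via conditioning. \emph{Ann. Inst. Statist. Math.} 21, 1969.
\bibitem[CGT09]{CGT09} J. Castro, D. G\'omez, J. Tejada. Polynomial calculation of the Shapley value based on sampling. \emph{Comput. Oper. Res.} 36, 2009.
\bibitem[Erd45]{Erd45} P. Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 1945.
\bibitem[FGJO16]{FGJO16} U. Faigle, M. Grabisch, A. Jim\'enez-Losada, M. Ord\'o\~nez. Games on concept lattices: Shapley value and core. \emph{Discrete Appl. Math.} 198, 2016.
\bibitem[FJ25]{FJ25} P. Forr\'e, A. Jansma. M\"obius transforms and Shapley values for vector-valued functions on weighted directed acyclic multigraphs. arXiv:2510.05786.
\bibitem[Fri26]{Fri26} M. Fried. What multichoice values cannot see: the information content of anonymous values for games with graded participation. arXiv:2608.01527.
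\bibitem[GL91]{GL91} I. Gilboa, E. Lehrer. Global games. \emph{Int. J. Game Theory} 20, 1991.
\bibitem[Har67]{Har67} L. Harper. Stirling behavior is asymptotically normal. \emph{Ann. Math. Statist.} 38, 1967.
\bibitem[JMR25]{JMR25} A. Jansma, P. Mediano, F. Rosas. Fast M\"obius transform: an algebraic approach to information decomposition. \emph{Phys. Rev. Research} 7, 2025.
\bibitem[KR80]{KR80} S. Karlin, Y. Rinott. Classes of orderings of measures and related correlation inequalities I. \emph{J. Multivariate Anal.} 10, 1980.
\bibitem[LO01]{LO01} M. Lemos, J. Oxley. A sharp bound on the size of a connected matroid. \emph{Trans. Amer. Math. Soc.} 353, 2001.
\bibitem[MW25]{MW25} C. Musco, R. T. Witter. Provably accurate Shapley value estimation via leverage score sampling. \emph{ICLR}, 2025.
\bibitem[Nis91]{Nis91} N. Nisan. CREW PRAMs and decision trees. \emph{SIAM J. Comput.} 20, 1991.
\bibitem[Oxl11]{Oxl11} J. Oxley. \emph{Matroid Theory}, 2nd edition. Oxford University Press, 2011.
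\bibitem[Pr\'e73]{Pre73} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem[Ros18]{Ros18} G. Rossi. Solutions of partition function-based TU games for cooperative communication networking. arXiv:1808.01563.
\bibitem[Sac97]{Sac97} V. Sachkov. \emph{Probabilistic Methods in Combinatorial Analysis}. Cambridge University Press, 1997.
\bibitem[She82]{She82} L. Shepp. The XYZ conjecture and the FKG inequality. \emph{Ann. Probab.} 10, 1982.
\bibitem[Sta86]{Sta86} R. Stanley. Two poset polytopes. \emph{Discrete Comput. Geom.} 1, 1986.
\bibitem[UM26]{UM26} G. Uribarri, A. Matakos. The price of exact Shapley values: lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325.
\bibitem[WB10]{WB10} P. Williams, R. Beer. Nonnegative decomposition of multivariate information. arXiv:1004.2515.
\bibitem[Wit26]{Wit26} R. T. Witter et al. Exactly computing do-Shapley values. arXiv:2602.07203.
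\end{thebibliography}

\appendix

\section{Heights of faces}\label{app:heights}

Give the faces of a complex $K$ independent rate-one exponential \emph{heights} $x_\tau$, and condition on $x_\tau\le x_{\tau'}$ whenever $\tau\ins\tau'$. Call this law $P_K$. The order of the heights is a uniform linear extension. It is independent of the least height, which is exponential with rate $|K|$. Hence
\begin{equation}\label{eq:density}
|K|\,s(i|K)=\lim_{\delta\downarrow0}P_K(x_i<\delta)/\delta .
\end{equation}

The \emph{slack} of an up-set $\mathcal U\ins K$ is the largest $t$ by which all heights in $\mathcal U$ can be lowered together, keeping the heights non-negative and order-preserving. In the coordinates given by $t$ and the lowered configuration, the density depends on $t\ge0$ only through the factor $e^{-|\mathcal U|t}$. So the slack is exponential with rate $|\mathcal U|$, and it is independent of the lowered configuration.

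\begin{lemma}[Small faces of large faces lie low]\label{lem:low}
Let $\tau\ins\tau'\in K$, where $d=|\tau'|$ is sufficiently large and $|\tau|\le d/4$. Then $\|x_\tau\|_{L^p(P_K)}\le(p!)^{1/p}\,2^{-d/10}$ for all integers $p\ge1$.
\end{lemma}
\begin{proof}
First let $K$ be the full simplex on $\tau'$, and put $x_\emptyset=0$. For $1\le l\le d/4$, consider the $l\binom dl\le d\,2^{0.82d}$ gaps $x_\beta-x_{\beta\sm\{a\}}$ with $|\beta|=l$ and $a\in\beta$. They are identically distributed. Their minimum is the slack of the faces of size at least $l$, which has rate at least $2^{d-1}$. By a union bound, each gap satisfies
\[
\liminf_{t\downarrow0}P_K(\text{gap}<t)/t\ge F:=2^{0.18d}/(2d).
\]
Marginals of log-concave functions are log-concave \cite{Pre73}, so $t\mapsto P_K(\text{gap}\ge t)$ is log-concave. It is therefore at most $e^{-Ft}$, and $\|\text{gap}\|_p\le(p!)^{1/p}/F$. The height $x_\tau$ is a sum of at most $d/4$ gaps, which gives the bound.

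For general $K$, the heights on this simplex have the law just considered, reweighted by the probability that independent heights on the other faces are compatible with them. That weight is decreasing. The simplex density is log-supermodular, since its support is closed under coordinatewise minimum and maximum. By the FKG inequality \cite{KR80}, a decreasing weight cannot increase the mean of the increasing function $x_\tau^p$.
\end{proof}

From now on we use Definition~\ref{def:K} and Remark~\ref{rem:structure}, with $m$ large. Let $\omega$ denote the heights on $\mathcal E$, and let $R$ be the set of faces of $\mathcal E$ that contain $i$. Put
\[
\xi=\max_{\tau\in\mathcal B}x_\tau,\qquad\xi'=\max_{a\in p_0}x_{\sigma_0\sm\{a\}},\qquad\xi_j=\max_{\tau\subsetneq p_j}x_\tau\le\xi .
\]
Define $y_j\ge0$ by $x_{p_j}=\xi_j+y_j/\Lambda$, and put $M_j=\max(y_{j-1},y_j)$. Let $\Pb$ be the law under which $\omega\sim P_{\mathcal E}$ and $y_0,\dots,y_N$ are rate-one exponentials, all independent. Expectations $\E$, norms and cumulants refer to $\Pb$, which does not depend on $A$.

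Put $\Gamma=\Lambda^{60}=2^{120h}$, so that $|\mathcal B|,|R|\le\Gamma$. Apply Lemma~\ref{lem:low} to the generators of the floor and the hub, and bound each maximum by a sum. This gives
\begin{equation}\label{eq:xi}
\|\xi\|_p\le(p!)^{1/p}\,\Gamma^{-7},\qquad\|\xi'\|_p\le(p!)^{1/p}\Lambda^{-2}.
\end{equation}
Finally, put
\[
S=1+\sum_{j=0}^Ny_j+\Lambda\xi'+\Lambda^5\xi,\qquad Y=S/N^3,\qquad\eta=N^4/\Lambda.
\]
By \eqref{eq:xi}, $\|S\|_p\le(p!)^{1/p}(N+4)$, and so $\E e^{NY}\le2$.

\begin{lemma}[Effective interaction]\label{lem:eff}
Under $P_{K_A}$, the variables $(\omega,y_0,\dots,y_N)$ have density proportional to $e^{L_0+\dots+L_N}$ with respect to $\Pb$, where:
\begin{enumerate}
\item $L_0+\max(\xi',x_{p_0})$ depends only on $y_0$ and the heights on $\mathcal B$.
\item For $j\ge1$, $L_j$ depends only on $y_{j-1}$, $y_j$, the heights on $\mathcal B$ and the switches of site $j$.
\item $|L_j|\le\eta Y$ for all $j\ge0$, and for $j\ge1$,
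\[
L_j=-\one[\text{all switches of site $j$ are on}]\,M_j/\Lambda+e_j,\qquad|e_j|\le\eta^2Y^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We integrate out the remaining faces in groups with no constraints between them. For a group of $q$ faces, we compare with the integral obtained by ignoring the constraints from $\mathcal B$. Raising all $q$ heights by $\xi$ restores these constraints. So the true integral is between $e^{-q\xi}$ and $1$ times the simplified one.

The interval starting at $p_j$, including the factor $e^{-x_{p_j}}$, has simplified weight proportional to $e^{-\Lambda x_{p_j}}$. Its true weight is thus a constant times $e^{-y_j}$ times a factor in $[e^{-2\Lambda\xi},1]$. We include this factor in $e^{L_j}$. Integrating out $\sigma_0$ gives $e^{-\max(\xi',x_{p_0})}$, which we include in $e^{L_0}$. This proves (1), and gives $|L_0|\le S/\Lambda$.

For $j\ge1$, integrate out $\sigma_j$ together with the intervals starting at the $u_{j,a}$, at most $1+k\Lambda^2$ faces in all. In the simplified integral we also lower the bound $\max(x_{p_{j-1}},x_{p_j})$ on $x_{\sigma_j}$ to $z=M_j/\Lambda$. The same shift by $\xi$ restores it. The simplified integral is proportional to
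\[
G(z)=\int_z^\infty e^{-x}\prod_{a\in U}(1-e^{-w_ax})\,dx,
\]
where $w_a=\Lambda^2$ if $(j,a)$ is on and $w_a=1$ if it is off. We may therefore take $L_j$ within $\Lambda^3\xi$ of $\ell(z)=\log(G(z)/G(0))$. The product increases with $x$, so $-z\le\ell(z)\le0$, and $|L_j|\le S/\Lambda\le\eta Y$.

If all switches are on, then $G(z)\le e^{-z}$ and $G(0)\ge1-k/\Lambda^2$, so $|\ell(z)+z|\le2k/\Lambda^2$. If some switch is off, then $G(0)-G(z)\le z^2/2$ and $G(0)\ge1/(k+1)$. This gives $|\ell(z)|\le(k+1)z^2$ when $(k+1)z^2\le1$, and otherwise the same bound follows from $|\ell(z)|\le z$. In all cases $|e_j|\le3kS^2/\Lambda^2\le\eta^2Y^2$.
\end{proof}

\begin{lemma}[Readout at the vertex $i$]\label{lem:read}
There is a function $\chi(\omega,y_0)$, not depending on $A$, such that
\[
|K_A|\,s(i|K_A)=|R|+\frac{\E[\chi\,e^{L_0+\dots+L_N}]}{\E[e^{L_0+\dots+L_N}]}.
\]
It satisfies $|\chi|\le\Gamma$ and $b:=\E|\chi|\ge1/(2\Gamma)$. For every bounded continuous $f$, we have $\E[\chi f(y_0)]/b\to f(0)$ as $m\to\infty$.
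\end{lemma}
\begin{proof}
Let $t$ be the slack of $R$ in $\mathcal E$. Let $\mathcal G$ be the event $t=x_i$, which says that $i$ has height zero in the lowered configuration. Condition $P_{K_A}$ on that configuration and on the $y_j$. By Lemma~\ref{lem:eff}, $t$ then has a density $\psi(t)$ proportional to $\exp(-|R|t-\max(\xi',x_{p_0}))$, where $\xi'$ is $t$ plus a constant. Thus
\[
\psi(0)=-\int_0^\infty\psi'(t)\,dt=\int_0^\infty\big(|R|+\one[x_{p_0}<\xi']\big)\psi(t)\,dt .
\]
Since $\psi\le|R|+1$, dominated convergence shows that the limit in \eqref{eq:density} is the $P_{K_A}$-mean of $\one_{\mathcal G}\psi(0)$. The formula follows with
\[
\chi=\one_{\mathcal G}\one[x_{p_0}<\xi']-|R|\,\one_{\mathcal G^c}.
\]

Outside $\mathcal G$, some $\tau\in\mathcal B$ satisfies $x_{\tau\cup\{i\}}-x_\tau<x_i$. The slack of $R\sm\{\{i\}\}$ is then less than $\xi$. Under $\Pb$ this slack is exponential and independent of $\xi$, so $\Pb(\mathcal G^c)\le|R|\,\E\xi\le\Gamma^{-6}$. With $\chi_0=\one[y_0<\Lambda\xi']$ we get
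\[
\E|\chi-\chi_0|\le(|R|+1)\Gamma^{-6}+\Lambda\,\E\xi\le\Gamma^{-4}.
\]
As $\xi'\ge t$, we also have $\E\chi_0\ge\Lambda/(\Lambda+|R|)\ge1/\Gamma$. For fixed $\delta>0$, Markov's inequality and \eqref{eq:xi} with $p=61$ give
\[
\E\big[\chi_0\one[y_0>\delta]\big]\le\Pb(\Lambda\xi'>\delta)=o(1/\Gamma).
\]
The remaining claims follow from these three estimates.
\end{proof}

\section{Cumulants along the chain}\label{app:chain}

We write $\kappa$ for joint cumulants. They are multilinear, and they vanish if the arguments split into two independent non-empty families. We use the law of total cumulance \cite{Bri69}: for any conditioning $\mathcal C$,
\[
\kappa(X_1,\dots,X_q)=\sum_{\mathcal P}\kappa\big(\kappa(X_B\mid\mathcal C):B\in\mathcal P\big),
\]
where $\mathcal P$ ranges over the partitions of $[q]$.

For a rate-one exponential variable $y'$, define
\[
(Tf)(y)=\Cov\big(\max(y,y'),f(y')\big),\qquad g(y)=\E\max(y,y')=y+e^{-y}.
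\]

\begin{lemma}[The transfer operator]\label{lem:T}
There is a constant $\lambda\in(0,1]$ such that:
\begin{enumerate}
\item $\|T^lf\|_\infty\le\lambda^{l-1}$ for all $l\ge1$ and all $1$-Lipschitz $f$.
\item $(-\lambda)^{-l}(T^lg-\E T^lg)$ converges uniformly to a bounded continuous function $\varphi$ with $\varphi(0)<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
A $1$-Lipschitz function of $y'$ has standard deviation at most $1$. So $\|Tf\|_\infty$ is at most the standard deviation of $f$, and $Tf$ is continuous.

Let $T_0f=-(Tf-\E Tf)$, acting on square-integrable functions of mean zero. Since $\max(y,y')=y+y'-\min(y,y')$, the operator $T_0$ is the compression of the kernel $\min(y,y')=\int_0^\infty\one[y>t]\one[y'>t]\,dt$ to that space. It is non-zero, Hilbert--Schmidt and positive semidefinite. Let $\lambda\le1$ be its norm. This gives (1).

By the spectral theorem, $(T_0/\lambda)^l$ converges to the orthogonal projection $P$ onto the top eigenspace. If $f$ is non-decreasing, then $(T_0f)'(y)=\Cov(\one[y'>y],f(y'))\ge0$. So $T_0$ and $P$ preserve non-decreasing functions. These span a dense subspace, so the top eigenspace contains a non-constant non-decreasing function. That function has positive covariance with the strictly increasing $g$. Hence $\varphi=P(g-\E g)$ is non-zero, non-decreasing and of mean zero.

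Finally, $T_0$ is bounded from $L^2$ to the bounded continuous functions. So the convergence is uniform, $\varphi$ is bounded and continuous, and $\varphi(0)<0$.
\end{proof}

Apply total cumulance repeatedly, integrating out $y_l,y_{l-1},\dots,y_1$ in turn. At each step the last two arguments must share a block, since otherwise the last becomes constant. This gives
\begin{equation}\label{eq:run}
\kappa\big(M_1,\dots,M_l,f(y_l)\mid y_0\big)=(T^lf)(y_0).
\end{equation}

\begin{lemma}[Contracting a run]\label{lem:run}
Consider a cumulant with arguments $M_{a+1},\dots,M_{a+l}$ and at least one further argument, where the further arguments do not depend on $y_{a+1},\dots,y_{a+l-1}$. It is a sum of $l$ cumulants. In each, the run $M_{a+1},\dots,M_{a+l}$ is replaced by one or two functions of $(y_a,y_{a+l})$. These are bounded in absolute value by multiples of $S$, and the product of the multipliers is at most $\lambda^{l-4}$.
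\end{lemma}
\begin{proof}
Condition on everything except $y_{a+1},\dots,y_{a+l-1}$. In a non-zero term of the law of total cumulance, the further arguments are singleton blocks. By conditional independence, the other blocks are intervals of the run. An interval containing neither end of the run has a constant conditional cumulant, and its term vanishes. So the run is kept whole or cut once, which leaves $l$ terms.

By \eqref{eq:run} and its mirror image, an interval of length $l'$ contributes a value of $T^{l'-1}f$, where $f$ is $g$ or $\max(\,\cdot\,,y_{a+l})$. Its absolute value is at most $\lambda^{l'-2}S$. This follows from Lemma~\ref{lem:T} for $l'\ge2$, and directly for $l'=1$.
\end{proof}

\begin{lemma}[Cumulant bound]\label{lem:cum}
If $|f_t|\le a_tY^{d_t}$ with integers $d_t\ge1$ summing to $D$, then $|\kappa(\chi,f_1,\dots,f_q)|\le b\,2^DD!\prod_ta_t$.
\end{lemma}
\begin{proof}
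We have $\E e^Y\le2$. Jensen's inequality for the probability density $|\chi|/b\le2\Gamma^2$ gives
\[
\E[|\chi|e^Y]/b\le(2\Gamma^2\,\E e^{NY})^{1/N}\le2.
\]
Hence $\E Y^p\le p!$ and $\E[|\chi|Y^p]\le b\,p!$ for all integers $p\ge0$.

In the moment formula for $\kappa$, a partition $\mathcal P$ has a coefficient of absolute value $(|\mathcal P|-1)!$. This counts the orderings of the blocks that do not contain $\chi$. Replace $f_t$ by $d_t$ labelled points. The cumulant is then at most $b\prod_ta_t$ times the sum of $\prod_B|B|!$ over all ordered partitions of $D$ points, with the first block allowed to be empty. That sum is $2^DD!$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:signal}]
\emph{Expansion.} Put $L=L_0+\dots+L_N$. For complex $|z|\le2$ we have $|zL|\le Y/2$, so $|\E e^{zL}-1|<1$. Thus $\E[\chi e^{zL}]/\E e^{zL}$ is analytic on $|z|<2$. Its Taylor series at $0$, evaluated at $z=1$, and Lemma~\ref{lem:read} give
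\[
|K_A|\,s(i|K_A)=|R|+\sum_{r_0,\dots,r_N\ge0}\frac{\kappa\big(\chi,L_0^{[r_0]},\dots,L_N^{[r_N]}\big)}{r_0!\cdots r_N!},
\]
where $L_j^{[r]}$ denotes $r$ copies of the argument $L_j$. The series converges absolutely by Lemma~\ref{lem:cum}.

Now take the alternating sum over $A\ins H$. The constant $|R|$ disappears. Only $L_j$ depends on the switches of site $j$, so every term with $r_j=0$ for some $j\ge1$ disappears too. Where $r_j=1$ and $j\ge1$, split $L_j$ as in Lemma~\ref{lem:eff}(3). Each site $j\ge1$ of a remaining term is then of one of two kinds.
\begin{itemize}
\item A \emph{regular} site contributes the single argument $-M_j/\Lambda$. Only the setting with all its switches on contributes.
\item A \emph{defective} site has a degree $d_j\ge2$. It contributes $d_j$ copies of $L_j$, or the single argument $e_j$ with $d_j=2$. It is summed over $2^h$ switch settings.
\end{itemize}
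Let $J$ be the set of defective sites, and put $t=|J|$, $d_0=r_0$ and $d=d_0+\sum_{j\in J}d_j$. Then $d\ge2t$.

\emph{The main term.} Exactly one term has $d=0$. By \eqref{eq:run}, it equals
\[
(-\Lambda)^{-N}\kappa(\chi,M_1,\dots,M_N)=(-\Lambda)^{-N}\Cov\big(\chi,(T^{N-1}g)(y_0)\big).
\]
By Lemmas~\ref{lem:T} and~\ref{lem:read}, its absolute value is $\big(|\varphi(0)|/\lambda+o(1)\big)\,b\,(\lambda/\Lambda)^N$.

\emph{The other terms.} Fix $J$ and the degrees, with $d\ge1$. The $N-t$ regular sites form at most $t+1$ maximal runs. Contract each of them by Lemma~\ref{lem:run}. Since $S=N^3Y$, a run of length $l$ contributes a factor of at most $l\lambda^{l-4}N^6\le\lambda^lN^8$, and degree at most $2$ in $Y$. By Lemma~\ref{lem:cum}, with $D=d+2t+2$, these terms total at most
\[
b\Big(\frac\lambda\Lambda\Big)^{N-t}N^{8(t+1)}\,(3\cdot2^h)^t\,\eta^d\,\frac{2^DD!}{d_0!\prod_{j\in J}d_j!}.
\]
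The factor $3$ accounts for the two kinds of defect of degree $2$.

The multinomial theorem gives $D!/(d_0!\prod_jd_j!)\le(2t+2)!\,(t+2)^D$. We have $2t+2\le3d$, $D\le4d$ and $t\le N$, so this is at most $N^{14d}$. Also $N^{8(t+1)}\le N^{12d}$, and each of $3^t$, $2^D$ and $\lambda^{-t}$ is at most $N^d$. Using $\eta=N^4/\Lambda$, $\Lambda=4^h$ and $t\le d/2$, we can bound the last display by
\[
b(\lambda/\Lambda)^N\,N^{33d}\,(2^h\Lambda)^t\Lambda^{-d}\le b(\lambda/\Lambda)^N\big(N^{33}2^{-h/2}\big)^d .
\]
For each $d$ there are at most $(N+1)^d\le N^{2d}$ choices of $J$ and the degrees. Since $2^{h/2}\ge N^{50}$, all terms with $d\ge1$ together contribute at most
\[
b(\lambda/\Lambda)^N\sum_{d\ge1}N^{-15d}=o\big(b(\lambda/\Lambda)^N\big),
\]
uniformly in $H$. So the main term dominates. Finally, $b\ge1/(2\Gamma)=2^{-O(m)}$, so the alternating sum has absolute value at least $2^{-N}(\lambda/\Lambda)^N$ for large $m$.
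\end{proof}

\end{document}
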